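# A Randomized Subcubic Algorithm for Bisubmodular Function Minimization in Nearly Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bisubmodular functions are the signed counterpart of submodular functions. McCormick and Fujishige solved bisubmodular function minimization (BSFM) in $O(n^7\mathrm{EO}\log n)$ time, and fully combinatorially in $O(n^9\mathrm{EO}\log^2 n)$ time, where EO is the time for one evaluation. Cutting plane methods are faster, but even for submodular function minimization (SFM) their best strongly polynomial bound has an $n^3$ term. We give a Monte Carlo algorithm that minimizes a bisubmodular function defined on all signed subsets of an $n$-element set with $O(n^{2.93})$ evaluations and other operations, while storing $\tilde O(n)$ numbers. Apart from its coin flips it is fully combinatorial. The same bounds hold for SFM, where they lower the best known total of evaluations and operations, though not the number of evaluations alone.

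## 1 Introduction

We first recall where the problem comes from. We then review earlier algorithms, state our result, and outline the paper.

### 1.1 Motivation

Let $E$ be a set of $n$ elements. A *signed set* is a vector in $3^E=\{0,\pm1\}^E$. Let $X\sqcup Y$ be the vector of signs of $X+Y$, and let $X\sqcap Y=X+Y-(X\sqcup Y)$. A function $f:3^E\to\mathbb R$ is *bisubmodular* if

$$f(X)+f(Y)\ge f(X\sqcup Y)+f(X\sqcap Y)\quad\text{for all }X,Y\in3^E. \tag{1}$$

The polyhedra $P(f)=\{y\mid y^TX\le f(X)\text{ for all }X\in 3^E\}$ include the convex hulls of delta-matroids and of jump systems [4]. Separating a point from $P(f)$ is an instance of

**Bisubmodular Function Minimization (BSFM):** $\min_{X\in3^E}f(X)$, where $f$ is given by an evaluation oracle.

The oracle takes time EO and reads its argument from an array that the algorithm maintains. We count each change to this array as an operation. An algorithm is *fully combinatorial* if it is strongly polynomial and its only arithmetic is addition, subtraction, and comparison.

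### 1.2 History of SFM and BSFM Algorithms

Qi [21] solved BSFM with the Ellipsoid Method. Fujishige and Iwata [9] extended the weakly polynomial SFM algorithm of Iwata, Fleischer, and Fujishige [11] to BSFM. McCormick and Fujishige [19] then obtained a combinatorial $O(n^7\mathrm{EO}\log n)$ algorithm and a fully combinatorial $O(n^9\mathrm{EO}\log^2n)$ algorithm.

Methods for convex functions with integral minimizers also apply to BSFM, through Qi's convex extension. That of Jiang [12] uses $O(n^3\log\log n/\log n)$ evaluations, and that of Jiang, Lee, Song, and Zhang [13] takes $O(n^3\mathrm{EO}\log n+n^4\log n)$ time.

More is known for SFM. Orlin's algorithm [20] takes $O(n^5\mathrm{EO}+n^6)$ time, and Kamiyama [14] recently matched this bound fully combinatorially. Building on [18, 6], Ene and Nguyen [7] gave a randomized algorithm with time $O(n^2\mathrm{EO}\log n)+\tilde O(n^3)$, where $\tilde O$ hides powers of $\log n$. Their $n^3$ term comes from about $n$ cutting plane steps on a dense matrix. We know of no published strongly polynomial bound with exponent below three, even when $\mathrm{EO}=O(1)$.

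Our main result gets below this exponent by working with a sparse graph in place of the dense matrix.

**Theorem 1.1** *For each fixed $\varepsilon>0$ there is a randomized algorithm that, given a bisubmodular $f:3^E\to\mathbb R$, returns a minimizer with probability at least $9/10$. It uses $O(n^{3-1/13+\varepsilon})$ evaluations, additions, subtractions, comparisons, and coin flips, and it stores $\tilde O(n)$ numbers.*

Taking $\varepsilon=0.006$ gives $O(n^{2.93}\mathrm{EO})$ time. Keeping the best output of $k$ runs lowers the error probability to $10^{-k}$. This improves both the evaluation count and the operation count of every BSFM bound above. For SFM it improves on the running time of [7] only when evaluations are cheap, say $\mathrm{EO}\le n^{0.07}$. Unlike the algorithms of [19], ours can err, and we do not treat functions defined only on a signed ring family.

Several of our ingredients are known:

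- Shifting $f$ by the best value seen comes from [8, 6], and shrinking the problem by deduced conditions comes from [11, 19].
- Lemma 2.2 is an approximate version of the tight set computations of [2, 1], and is related to the arc extraction of [7].
- Log-determinant potentials are used by Vaidya [25], electrical routing in [5], and resistance-based edge sampling in [22].
- Building a metric from Hessians of Gaussian smoothings appears in [17], and (11) below is a level-one inequality in the style of [24].
- Section 3.3 uses random contraction in the spirit of Karger [15].

### 1.3 Organization of the Paper

Section 2 collects the facts we need about bisubmodular functions. Section 3 sets up the graph and its potential, develops three subroutines, and proves Theorem 1.1. Section 4 applies the theorem to SFM and to separation, and Section 5 lists open questions.

## 2 Background on Bisubmodularity

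### 2.1 BSFM Preliminaries

We assume that $f(0)=0$, that $\varepsilon\le1/10$, and that $n$ is large in terms of $\varepsilon$. Smaller instances are solved by enumeration. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. We fix a minimizer $X^*$, which appears only in the analysis.

Let $e_u$ be the unit vector of $u\in E$. We view a signed set as a set of *signed elements* $\pm e_u$, and write $\sqsubseteq$ for inclusion. We identify $T\subseteq E$ with its $0$–$1$ vector, and write $y(T)=\sum_{u\in T}y_u$. Reversing the signs of some coordinates preserves (1), and within one orthant (1) is ordinary submodularity.

The algorithm records a best signed set, initially $0$, and its value $\mu\le0$. Define $F(0)=0$ and $F(X)=f(X)-\mu$ for $X\ne0$. The indicator of $X\neq0$ satisfies (1), so $F$ is bisubmodular. Since $F(X^*)\le0$,

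$$g^TX^*\le0\quad\text{for all }g\in P(F). \tag{2}$$

### 2.2 Signed Greedy and Chambers

The *roots* are the vectors $\pm e_u$ and $\pm e_u\pm e_v$ with $u\ne v$. The hyperplanes orthogonal to them are *walls*, and the walls cut $\mathbb R^E$ into *chambers*. We assign points on walls to chambers by a fixed infinitesimal perturbation.

Given $x$, sort the elements by decreasing $|x_u|$. Let $X_k$ carry the signs of $x$ on the first $k$ elements and be zero elsewhere. We call $X_1,X_2,\dots$ the *chain* of $x$. Then $x=\sum_k\gamma_kX_k$ with $\gamma_k\ge0$ and $\sum_k\gamma_k=\|x\|_\infty$. The point $x$ and its chain lie in one closed chamber, so no root takes opposite signs on two of them.

Signed Greedy evaluates the chain and returns the vector $g(x)$ with $g(x)^TX_k=F(X_k)$ for all $k$. This vector belongs to $P(F)$ and maximizes $g^Tx$ over it [1, 4]. Hence $g(x)^Tx=\sum_k\gamma_kF(X_k)$ is a convex function of $x$ that is linear on each chamber. The gradient of any such function jumps by a non-negative multiple of $\alpha$ when $\alpha^Tx$ turns positive. Therefore

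$$g(x')-g(x)\text{ is a non-negative combination of roots }\alpha\text{ with }\alpha^Tx<0<\alpha^Tx'. \tag{3}$$

**Lemma 2.1** *If a box meets a translate of $P(F)$, then the support function of the intersection is linear on each chamber.*

**Proof:** Edges of $P(F)$ are parallel to roots, so the direction space of each face is spanned by roots. These roots form a graph on $E$. On each component, their span is either the whole space or a hyperplane $\sum_u\pm z_u=0$. Setting some coordinates to zero preserves this form, and a line of this form is spanned by a root. Every edge direction of the intersection arises in this way. So all objectives in one chamber have the same unique maximizer. ■

### 2.3 Contracting Elements

To *contract* a root $\alpha$ is to restrict $f$ to the signed sets with $\alpha^TX=0$. This deletes an element or identifies two elements up to sign, and the result is again bisubmodular. We say that $X^*$ *survives* if $\alpha^TX^*=0$. From now on $E$ is the current ground set, $d=|E|$, and $n$ is the original size.

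The same substitution turns a positive definite form $A$ into a form $A'$. Cramer's rule, after a unimodular change of basis, gives

$$\det A'=(\alpha^TA^{-1}\alpha)\det A. \tag{4}$$

### 2.4 Deducing a Condition from a Large Value

**Lemma 2.2** *Let $g$ be an output of Signed Greedy, $h(X)=F(X)-g^TX$, and $\Theta\ge\|g\|_1$. Given $Y$ with $h(Y)>8n^4\Theta$, we can find a root $\alpha$ with $\alpha^TY>0\ge\alpha^TX^*$ using $\tilde O(n)$ evaluations and other operations.*

**Proof:** Rename and re-sign the elements so that the chain of $g$ is $P_k=\{1,\dots,k\}$. We have $h\ge0$, $h(P_k)=0$, and $h(X^*)\le\Theta$. By (1), the sets $X^*\sqcap E=\{u\mid X^*_u=1\}$ and $X^*\sqcup E=\{u\mid X^*_u\ge0\}$ both have $h\le\Theta$.

List the members of $Y$ in the order $e_1,\dots,e_d,-e_d,\dots,-e_1$. Some member $t$ raises $h$ by more than $8n^3\Theta$ when added to its predecessors. We look for a signed set $D\ni t$ with three properties: its other members precede $t$ in this order, $h(D)\le8n^3\Theta$, and $(t-t')^TX^*\le0$ for all $t'\in D$. If $D\sqsubseteq Y$ held, submodularity would bound the increase caused by $t$ by $h(D)-h(D-t)\le 8n^3\Theta$. So some $t'\in D$ is not in $Y$, and $\alpha=t-t'$ works.

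Suppose that $t=e_u$. Start from $D=P_u$. For $v=u-1,\dots,1$, remove $v$ if this raises $h$ by at most $\Theta$. At the end $h(D)\le n\Theta$. We claim that every $T\subseteq E$ with $u\in T$ and $h(T)\le\Theta$ contains $D$. If not, let $v$ be the largest element of $D\setminus T$, and let $D'$ be the set at the time $v$ was examined. Then $D'-v\subseteq T\cup P_{v-1}$, so

$$\Theta<h(D'-v)-h(D')\le h(T\cup P_{v-1})-h(T\cup P_v)\le h(T)+h(P_{v-1})\le\Theta,$$

which is absurd. Applying the claim to $X^*\sqcap E$ and $X^*\sqcup E$ gives $X^*_u\le X^*_v$ for all $v\in D$.

Now suppose that $t=-e_u$. Apply the same procedure to $T\mapsto h(E\setminus T)$ with the order reversed. It yields $R$ with $u\in R\subseteq\{u,\dots,d\}$ such that $T=E\setminus R$ has $h(T)\le n\Theta$, and $X^*_u=-1$ forces $X^*=-1$ on all of $R$. Let $\sigma$ be $+1$ on $T$ and $-1$ on $R$. If $X_u^*=-1$, then $\sigma=(X^*\sqcup T)\sqcup T$, and so $h(\sigma)\le3n\Theta$. Hence if $h(\sigma)>3n\Theta$ we can return $\alpha=-e_u$.

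Otherwise consider the chain that adds $T$ in increasing order and then $-R$ in decreasing order, ending with $t$. Its sets have the form $T\sqcap P_k$ or $\sigma\sqcup P_k$, so they have $h\le3n\Theta$. Its greedy vector $g'$ therefore satisfies $\|g'-g\|_1\le3n^2\Theta$. The first case, applied to $g'$ and $4n^2\Theta$, gives the required $D\sqsubseteq\sigma$, with $h(D)\le4n^3\Theta+3n^2\Theta$. ■

### 2.5 Three Outside Tools

- *Borell's lemma* [3]: If $\Omega$ is a symmetric convex set and a centered Gaussian $\xi$ has $\Pr(\xi\in\Omega)\ge3/4$, then $\Pr(\xi\notin t\Omega)\le3^{-t/2}$ for all $t\ge1$.
- *Ville's inequality*: A non-negative supermartingale that starts at $a$ ever reaches $b$ with probability at most $a/b$.
- *Fast solvers* [23, 16]: A symmetric diagonally dominant system with $m$ non-zeros and polynomially bounded condition number can be solved to relative error $2^{-\beta}$ in expected time $m(\beta\log m)^{O(1)}$. For $O(\beta)$-bit data, numbers with $(\beta\log m)^{O(1)}$ bits suffice.

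## 3 The New BSFM Algorithm

The algorithm grows a sparse signed graph in which $X^*$ cuts little capacity, and contracts any edge that becomes too heavy for $X^*$ to cut. We use exact real arithmetic until Section 3.6. The parameters are

$$\Lambda=n^{1/13},\quad Q=n^{\varepsilon/16},\quad \kappa=\lceil\ln^2n\rceil,\quad\theta=\frac1{24\ln n},\quad J=\lceil160/\varepsilon\rceil,$$

$$s_0=\frac1{Q^2\sqrt n},\qquad\rho=\frac{\sqrt{\Lambda/n}}{Q^5},\qquad W=\frac{\rho^2}{Q^4}=\frac{\Lambda}{nQ^{14}}.$$

Here $\Lambda$ is the factor that we save over $n^3$, and $Q$ absorbs constants and powers of $\log n$.

### 3.1 Basic Framework of the Algorithm

Each *edge* $i$ has a vector $a_i$, a capacity $c_i$, and a flow $\varphi_i$. Initially each element $u$ has one *ground edge*, with vector $e_u$, capacity $1$, and flow $0$. Ground edges are never deleted. Every other edge starts with a root as its vector, which contractions may later turn into $0$ or $\pm2e_u$. Put $\ell_i=c_i+c_i^2$ and

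$$A=\sum_ic_ia_ia_i^T,\qquad L=\sum_i\ell_ia_ia_i^T,\qquad\mathcal E=\sum_i\varphi_i^2/\ell_i,\qquad x=L^{-1}\sum_i\varphi_ia_i.$$

Both matrices are diagonally dominant. We call $x$ the *center*. Write $\|y\|_*=(y^TL^{-1}y)^{1/2}$. The *direction* of $y\neq 0$ is $\delta=L^{-1}y/\|y\|_*$. It satisfies $\delta^TL\delta=1$, $y^T\delta=\|y\|_*$, and $|z^T\delta|\le\|z\|_*$ for all $z$. The *price* of a root is

$$\pi(\alpha)=\max\{\alpha^TA^{-1}\alpha,\ \|\alpha\|_*\}\le2.$$

During a *step*, the subroutines *pay* some vectors and *buy* some roots, while $A$, $L$, and $x$ stay fixed. The step ends with the following routine, where $p$ is the total payment.

> **Subroutine** UPDATE
>
> 1. Replace each $\varphi_i$ by $\varphi_i-\ell_ia_i^TL^{-1}p$.
> 2. For each bought root $\alpha$, add an edge with vector $\alpha$, capacity $1/\pi(\alpha)$, and flow $0$.
> 3. Delete every non-ground edge with $|\varphi_i|>c_i/2$.
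> 4. While some edge has $c_i>40n$ and $a_i\ne0$, contract a root parallel to $a_i$.

Let $N$ count the roots bought so far. Our potential is

$$\Phi=\sum_i\big(c_i|a_i^TX^*|-\varphi_ia_i^TX^*\big)+2\mathcal E+\theta^2N+\theta\big(10d\ln n-\ln\det A-\ln\det L\big).$$

Initially $\Phi\le2n$. If $\Phi\ge20n$ after line 3 of some step, we say that the run has *failed*, and we freeze $\Phi$.

**Lemma 3.1** *Suppose that each step has $\|p\|_*\le1/4$ and buys $O(1)$ roots. Then $\Phi\ge0$. Until the run fails, $X^*$ survives, there are $\tilde O(n)$ edges, and each step starts with*

$$X^{*T}AX^*\le80n,\qquad\|x\|_2^2\le20n,\qquad I\preceq A\preceq L\preceq41nA,\qquad A\preceq\tilde O(n^2)I. \tag{5}$$

*A step that buys $\alpha_1,\dots,\alpha_k$ changes $\Phi$ by at most*

$$\Big[p^TX^*+\sum_j|\alpha_j^TX^*|/\pi(\alpha_j)\Big]-\Big[4p^Tx+\theta^2k\Big]+2\|p\|_*^2. \tag{6}$$

**Proof:** We use induction on steps. By (5), new capacities lie between $1/2$ and $\tilde O(n^2)$. So throughout the step all eigenvalues of $A$ and $L$ lie in $[1,n^5]$, and the last term of $\Phi$ is non-negative.

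Line 1 changes the first sum by $p^TX^*$ and changes $\mathcal E$ by $-2p^Tx+\|p\|_*^2$. It moves each flow by at most $\sqrt{\ell_i}\|p\|_*\le c_i/2$, because $\ell_i\le3c_i^2$.

In line 2, the first new edge at least doubles $\det A$ or $\det L$, by the definition of $\pi$. This lowers $\Phi$ by $\theta\ln2\ge2\theta^2k$, while the term in $N$ rises by $\theta^2k$.

An edge deleted in line 3 has $|\varphi_i|\le c_i$, so its term in the first sum is non-negative. Deleting it lowers $2\mathcal E$ by at least $1/6$. It raises the last term by at most $\theta\ln((1+4c_i)(1+4\ell_i))\le4\theta\ln n=1/6$. This proves (6) up to line 3.

At this point the term of a non-ground edge is at least $\frac12c_i|a_i^TX^*|$, and that of a ground edge is at least $\frac12|a_i^TX^*|-\varphi_i^2/\ell_i$. Therefore

$$\Phi\ge\tfrac12\sum_ic_i|a_i^TX^*|+\mathcal E+\theta^2N. \tag{7}$$

If $\Phi<20n$, then every edge with $c_i>40n$ has $a_i^TX^*=0$, so $X^*$ survives line 4. By (4), a contraction does not raise $\Phi$. The edge count and (5) now follow from (7), line 4, and $x^TLx\le\mathcal E$. ■

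We call a subroutine call *fair* if its expected contribution to the first bracket of (6) is at most negligible. Its contribution to the second bracket is its *yield*. We need fair calls whose yield outweighs the quadratic term.

Some bounds below hold only w.o.p. If one of them is seen to fail, or if $\|p\|_*>1/4$, we abandon the step and leave the graph unchanged. A step changes $\Phi$ by at most a polynomial in $n$, so events of negligible probability affect expectations negligibly.

### 3.2 Finding a Kink

Each step begins by testing whether the greedy vector changes much near the center. Put $\rho_0=\rho/16$.

> **Subroutine** START
>
> 1. Evaluate the chain of $x$, update $\mu$, and set $g_0=g(x)$. If $g_0=0$, halt the algorithm.
> 2. Let $\delta_0$ be the direction of $g_0$. Evaluate the chain of $x-\rho_0\delta_0$ and update $\mu$. Now $F$ is fixed for the rest of the step.
> 3. Set $g_1=g(x-\rho_0\delta_0)$, $\bar g=g(x)$, and $\Gamma=\max\{\|g_0\|_*,\|g_1\|_*,\|\bar g\|_*\}$.
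> 4. If $\bar g^Tx\ge\rho_0\Gamma/4$, pay $\rho_0\bar g/(4\Gamma)$. Otherwise return $(y,\rho)$, where $y$ is whichever of $g_0-\bar g$ and $g_1-\bar g$ has the larger norm $\|\cdot\|_*$.

If $g_0=0$ then $F\ge0$, so the recorded set is optimal provided that $X^*$ has survived. Lowering $\mu$ only enlarges $P(F)$, so all three vectors lie in $P(F)$. Updating $\mu$ makes $F$ non-negative on the evaluated chains, and so $g_0^Tx$, $\bar g^Tx$, and $g_1^T(x-\rho_0\delta_0)$ are all non-negative.

Define $B(z)=(g(x+z)-\bar g)^T(x+z)$. This function is convex and non-negative, and $B(0)=0$. A *kink* is a pair $(y,r)$ with $y\ne0$ and $r\le\rho$ such that

$$\bar g+y\in P(F),\qquad\|y\|_*\ge\|\bar g\|_*/8,\qquad-y^Tx\le r\|y\|_*.$$

For a kink we have

$$B(z)\ge y^Tz-r\|y\|_*\quad\text{for all }z. \tag{8}$$

**Lemma 3.2** *START either lowers $\Phi$ by at least $W$ or returns a kink, unless it halts.*

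**Proof:** If it pays, then (2) and (6) show that $\Phi$ falls by at least $\rho_0^2/4-\rho_0^2/8\ge W$.

Otherwise $\rho_0g_1^T\delta_0\le g_1^Tx\le\bar g^Tx<\rho_0\Gamma/4$. Suppose that $\|y\|_*<\Gamma/8$. Then the three vectors are within $\Gamma/4$ of each other, so $g_1^T\delta_0\ge\|g_0\|_*-\Gamma/4\ge\Gamma/2$, a contradiction. Hence $\|y\|_*\ge\Gamma/8$, and $-y^Tx\le\rho_0\Gamma/4+\rho_0\Gamma\le\rho\|y\|_*$. ■

Let $\delta$ be the direction of $y$. The kink is *concentrated* if $\|\delta\|_\infty\ge1/\Lambda$, and *spread* otherwise. The next two sections treat these cases.

### 3.3 Concentrated Kinks

We first isolate a small set on which $y$ is large.

**Lemma 3.3** *For a concentrated kink, one of the first $4\Lambda^2$ sets $K$ in the chain of $\delta$ has $K^TLK\le16\Lambda^4$ and $y^TK\ge\|K\|_1\|y\|_*/(2\Lambda)$.*

**Proof:** Write $\delta=\sum_k\gamma_kX_k$ using its chain. Let $k_0$ count the elements with $|\delta_u|\ge1/(2\Lambda)$. Then $k_0\le4\Lambda^2$ and $\sum_{k\le k_0}\gamma_k\ge1/(2\Lambda)$, so $\sum_{k\le k_0}\gamma_k^2\ge1/(16\Lambda^4)$.

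No $a_i$ takes opposite signs on the chain. Hence $1=\delta^TL\delta\ge\sum_k\gamma_k^2X_k^TLX_k$, and some $K=X_k$ with $k\le k_0$ satisfies the first bound. For the same reason every edge contributes non-negatively to $y^TK=\|y\|_*\,\delta^TLK$. The ground edges alone give the second bound. ■

Re-sign the elements so that $K$ is an ordinary subset of $E$. Put $\lambda=4\Lambda\rho$ and $w=\Lambda^{-8}/Q$. For $C\subseteq K$ we raise the coordinates in $C$ by $\lambda$ in two stages. Let $x^0=x$ and $x^2=x+\lambda C$. Obtain $x^1$ from $x$ by replacing each negative $x_u$ with $u\in C$ by $\min\{x_u+\lambda,\iota x_u\}$, where $\iota>0$ is infinitesimal even compared with the tie-breaking perturbation. Thus the elements about to change sign come last in the order of $x^1$. Let

$$g^j=g(x^j),\qquad z^j=g^j-g^{j-1},\qquad M=z^1(C)+z^2(C).$$

In each stage the coordinates in $C$ do not decrease, and they keep their relative order. So by (3), $z^j$ is a non-negative combination of roots $e_u$, $e_u+e_{u'}$, and $e_u\pm e_v$, with $u,u'\in C$ and $v\notin C$. It follows that $z^j\ge0$ on $C$ and $\sum_{v\notin C}|z^j_v|\le z^j(C)$. Moreover, a moving coordinate can meet only $-|x_v|$ in the first stage and only $+|x_v|$ in the second. Hence, for $\sigma$ the sign vector of $x$,

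$$\sigma_vz^1_v\ge0\ge\sigma_vz^2_v\quad\text{for all }v\notin C. \tag{9}$$

> **Subroutine** MERGE$(y,r)$
>
> 1. Find $K$ by Lemma 3.3, and partition it into singletons.
> 2. Choose a part $C$ with $y(C)\ge\|y\|_*/(2\Lambda)$, and any $u\in C$. Pay $12w(g^0+g^1+g^2)/M$.
> 3. For each $j\in\{1,2\}$ and $v\notin C$, let $\alpha=e_u+\mathrm{sgn}(z^j_v)e_v$ with probability $|z^j_v|/M$. With the remaining probability let $\alpha=e_u$.
> 4. If $\alpha=e_u-e_v$ with $v\in K$, unite the parts of $u$ and $v$ and go to line 2. Otherwise buy $\alpha$ with probability $w\pi(\alpha)$ and return.

**Lemma 3.4** *MERGE is fair and makes $O(\Lambda^2)$ calls to Signed Greedy. If $p$ is its total payment, then the expectation of its yield minus $4\|p\|_*^2$ is at least $\Lambda^2W$.*

**Proof:** Line 2 can be carried out by Lemma 3.3, and it runs at most $|K|\le4\Lambda^2$ times. Since $(g^2-\bar g)^Tx\le0$, we have $\lambda M\ge B(\lambda C)$. Then (8) gives $M\ge\|y\|_*/(4\Lambda)\ge\|\bar g\|_*/(32\Lambda)$.

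Put $\Psi=-(g^0+g^1+g^2)^TX^*$. Its three terms are non-negative by (2). We claim that if $X^*$ takes a single value $t$ on $C$, then line 3 has

$$M\,\mathbb E|\alpha^TX^*|\le6\Psi.$$

If $t=\pm1$, then $t\alpha^TX^*\ge0$ for every possible $\alpha$. So the left side equals $t(g^2-g^0)^TX^*\le\Psi$.

If $t=0$, write $X^*=X'+X''$ with $X'=X^*\sqcap\sigma$. The sign vector of $x^j$ is tight for $g^j$ and agrees with $\sigma$ outside $C$. Applying (1) to it and $X^*$ gives

$$0\le F(X')-(g^j)^TX'\le F(X^*)-(g^j)^TX^*\le\Psi.$$

So $|(z^j)^TX'|\le\Psi$. Also $|(z^j)^TX^*|\le\Psi$, and hence $|(z^j)^TX''|\le2\Psi$. By (9) there is no cancellation within $X'$ or within $X''$, so $\sum_v|z^j_v||X^*_v|\le3\Psi$. Summing over $j$ proves the claim.

Until the first root with $\alpha^TX^*\ne0$ is drawn, $X^*$ is constant on every part. Also $|\alpha^TX^*|\le2$ always. So the final root has $\mathbb E|\alpha^TX^*|\le12\,\mathbb E\sum\Psi/M$, where the sum runs over the iterations. Since $p^TX^*=-12w\sum\Psi/M$, MERGE is fair.

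The final root has $\alpha^TK\ge1$, so $\pi(\alpha)\ge\|\alpha\|_*\ge1/(4\Lambda^2)$. The purchase thus contributes at least $\theta^2w/(4\Lambda^2)$ to the expected yield. Next,

$$(g^j)^Tx\ge\bar g^Tx-(g^j-\bar g)^T(x^j-x)\ge-\lambda M,\qquad\|g^j\|_*\le\|\bar g\|_*+2M=O(\Lambda M).$$

Hence $p^Tx\ge-O(w\Lambda^3\rho)$ and $\|p\|_*^2=O(w^2\Lambda^6)$. Both losses are $O(w\Lambda^{-2}/Q)$, because $\Lambda^5\rho\le1/Q$. What remains is at least $\theta^2\Lambda^{-10}/(8Q)$, which exceeds $\Lambda^2W=\Lambda^{-10}/Q^{14}$. ■

### 3.4 Spread Kinks

For a spread kink we add Gaussian noise to the center and buy a wall that the noise crosses. The noise has covariance proportional to $A^{-1}$, plus an extra component along $\delta$. Its amplitude $s$ is reset to $s_0$ at the start of each step. Let $S(z)=B(z)+B(-z)$ and $b=\rho^2/r^2$.

> **Subroutine** SMOOTH$(y,r)$
>
> 1. For $j=0,\dots,J$ let $\Sigma_j=\kappa^{-2j}(s^2A^{-1}+Q^4r^2\delta\delta^T)$. Let $m_j$ be the empirical $4/5$-quantile of $S$ on $\kappa$ samples from $N(0,\Sigma_j)$.
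> 2. [*Steep case*] If $m_0\ge n^{10}r\|y\|_*$, take a sample $z$ from $N(0,\Sigma_0)$ that had $S(z)\ge m_0$. Let $Y$ maximize $F(Y)-\bar g^TY$ over the chains of $x\pm z$, and get $\alpha$ from Lemma 2.2. Pay $\alpha/(Q\|\alpha\|_*)$, buy $\alpha$ with probability $1/Q$, and return.
> 3. [*Regular case*] Choose $j\ge1$ with $m_j\ge m_{j-1}/Q$. Set $V=m_{j-1}$, $s\leftarrow\kappa^{-j}s$, and $t=\kappa^{-j}Q^2r$. Then $\Sigma:=\Sigma_j=s^2A^{-1}+t^2\delta\delta^T$.
> 4. Draw $\xi,\zeta$ independently from $N(0,\Sigma)$, and let $y(\tau)=g(x+\xi+\tau\zeta)-\bar g$. Set $y'=y(\tau)$ for a uniform $\tau\in[0,1]$. Pay $W(\bar g+y')/V$.
> 5. Draw $U$ uniformly from $[-V/2,V/2]$. If the non-decreasing function $\tau\mapsto y(\tau)^T\zeta$ on $[0,1]$ jumps over $U$ at the wall of a root $\alpha$, buy $\alpha$ with probability
> $$\frac{WQ\,\omega_\alpha}{\max\{\alpha^T\Sigma\alpha,(\alpha^T\zeta)^2\}},\qquad\text{where }\omega_\alpha=s^2\alpha^TA^{-1}\alpha+bt^2(\alpha^T\delta)^2.$$
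> 6. Set $r'=V/\|y'\|_*$. If $r'\le r/Q$, return the new kink $(y',r')$.

Line 6 deals with rare large payments. Such a payment reveals a sharper kink, whose larger yield will cover it.

**Lemma 3.5** *In the regular case let $\Omega=\{z\mid S(z)\le V\}$. W.o.p. the following hold.*

*(a) The index $j$ exists, $V\ge100Qr\|y\|_*$, and $\Pr(S(\xi)\ge V/Q)\ge1/8$.*

*(b) A sample from $N(0,\Sigma)$ lies in $\Omega/8$ w.o.p.*

*(c) For every $z\in\Omega/4$, the vector $y_z=g(x+z)-\bar g$ has $|y_z^Tz'|\le2V$ for all $z'\in\Omega$, and also $-y_z^Tx\le V$, $\|y_z\|_*\le V/s$, and $\|y_z\|_\infty\le n^2V$.*

**Proof:** By Hoeffding's inequality, w.o.p. each $m_j$ has $\Pr(S\le m_j)\ge3/4$ and $\Pr(S\ge m_j)\ge1/8$ under $N(0,\Sigma_j)$. By (8), $S(z)\ge|y^Tz|-r\|y\|_*$. The variable $y^Tz$ has standard deviation at least $\kappa^{-J}Q^2r\|y\|_*$, and a centered Gaussian is within one standard deviation of zero with probability less than $3/4$. So every $m_j$ is at least $100Qr\|y\|_*$. Since $Q^J\ge n^{10}$, this gives (a).

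The set $\Omega$ is symmetric and convex, and has measure at least $3/4$ under $N(0,\kappa^2\Sigma)$. Borell's lemma gives (b).

For (c), note that $z\pm z'/2\in\Omega$. So $V\ge B(z\pm z'/2)\ge\pm y_z^Tz'/2$. In particular $-y_z^Tx=y_z^Tz-B(z)\le V$. The measure of $\Omega$ now forces $\kappa(y_z^T\Sigma y_z)^{1/2}\le2V$, so $y_z^TA^{-1}y_z\le V^2/s^2$. The last two bounds follow from (5). ■

It follows that line 6 does return a kink, since $\|y'\|_*\ge QV/r\ge\|y\|_*$, and that $r'\ge s$. Each new kink divides $r$ by at least $Q$, while each call divides $s$ by at most $\kappa^J$. So a step handles only $O(1)$ kinks, and throughout it

$$s_0/\sqrt Q\le s\le r,\qquad1\le b\le\Lambda,\qquad bt^2\le Q^4\rho^2\le\Lambda s^2/2. \tag{10}$$

In particular the probability in line 5 is at most $WQb<1$.

**Lemma 3.6** *In the steep case SMOOTH is fair. If $p$ is its payment, then its expected yield minus $4\|p\|_*^2$ is at least $\Lambda^2W$.*

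**Proof:** W.o.p. $\|x\pm z\|_\infty\le n$, so $F(Y)-\bar g^TY\ge m_0/(2n)$. We have $r\ge1/n$ by (10), and $\|y\|_*\ge\|\bar g\|_1/n^3$ by (5). So Lemma 2.2 applies with $\Theta=\|\bar g\|_1$. Fairness follows from $|\alpha^TX^*|=-\alpha^TX^*$ and $\pi(\alpha)\ge\|\alpha\|_*$.

Since $\alpha^TY>0$, we have $\alpha^Tx\ge-|\alpha^Tz|$. By (5), every root has $\alpha^T\Sigma_0\alpha\le42Q^{-4}\|\alpha\|_*^2$. So w.o.p. $|\alpha^Tz|\le\|\alpha\|_*/Q$ for all roots and all samples. The quantity in question is then at least $\theta^2/Q-8/Q^2\ge\Lambda^2W$. ■

**Lemma 3.7** *In the regular case SMOOTH is fair, and its expected yield is at least $Wb/Q$.*

**Proof:** We first remove huge gradients. Let $\tilde B(z)$ be the support function of $(P(F)-\bar g)\cap[-n^2V,n^2V]^E$ at $x+z$, and let $\tilde y(z)$ be its gradient. Then $0\le\tilde B\le B$. By Lemma 3.5(c), the two functions agree on $\Omega/4$, and so do their gradients almost everywhere. W.o.p. $\Omega/4$ contains the whole segment $\xi+\tau\zeta$, and $|y(\tau)^T\zeta|\le V/4$ along it. Since $\tilde y/V$ is polynomially bounded, we may compute expectations with $\tilde y$ at a negligible cost. We omit negligible terms below.

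By Lemma 2.1, the distributional Hessian of $\tilde B$ is $\sum_\alpha\alpha\alpha^T\nu_\alpha$. Here the sum has one root for each wall, and the $\nu_\alpha$ are non-negative measures. Let $\phi_\tau$ be the density of $N(0,(1+\tau^2)\Sigma)$, and put

$$H_\alpha=\int_0^1(1+\tau^2)\int\phi_\tau\,d\nu_\alpha\,d\tau,\qquad H=\sum_\alpha H_\alpha\alpha\alpha^T.$$

For the point $z=\xi+\tau\zeta$ of line 4, Gaussian integration by parts gives $\mathbb E[\tilde y(z)z^T]=H\Sigma$.

**The root $\alpha$ is bought with probability between $1/20$ and $1$ times $WQ\omega_\alpha H_\alpha/V$:** For fixed $\zeta$, the expected jump in line 5 at the wall of $\alpha$ is

$$(\alpha^T\zeta)^2\int_0^1\!\int\phi_0(z-\tau\zeta)\,d\nu_\alpha(z)\,d\tau.$$

Averaging over $\zeta$ and $U$, the probability of buying $\alpha$ is

$$\frac{WQ\omega_\alpha}V\int_0^1\!\int\phi_\tau(z)\;\mathbb E\Big[\min\Big\{1,\frac{(\alpha^T\zeta)^2}{\alpha^T\Sigma\alpha}\Big\}\,\Big|\,\xi+\tau\zeta=z\Big]\,d\nu_\alpha(z)\,d\tau.$$

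Given $\xi+\tau\zeta$, the variable $\alpha^T\zeta$ is Gaussian with variance at least $\alpha^T\Sigma\alpha/2$. So the conditional expectation lies in $[1/10,1]$, and the claim follows.

**The call is fair:** Put $\psi=-(\bar g+\tilde y(z))^TX^*$, which is non-negative by (2). By (5), $X^{*T}\Sigma^{-1}X^*\le80n/s^2$. So w.o.p. $|z^T\Sigma^{-1}X^*|\le9\kappa\sqrt n/s$. Since $\alpha^TX^*$ is an integer and $\mathbb Ez=0$,

$$\sum_\alpha H_\alpha|\alpha^TX^*|\le X^{*T}HX^*=-\mathbb E[\psi\,z^T\Sigma^{-1}X^*]\le\frac{9\kappa\sqrt n}s\,\mathbb E\psi. \tag{11}$$

Because the kink is spread, $(\alpha^T\delta)^2\le(2/\Lambda)\|\alpha\|_*$. With (10) this gives $\omega_\alpha\le2s^2\pi(\alpha)$. Hence the purchase adds at most $18Q\kappa s\sqrt n\,(W/V)\,\mathbb E\psi\le(W/V)\,\mathbb E\psi$ to the expected first bracket of (6). The payment subtracts $(W/V)\,\mathbb E\psi$.

**The yield is large:** Split $z=z_A+z_\delta$ according to the two terms of $\Sigma$. Put

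$$P_A=\mathbb E[\tilde y^Tz_A]=s^2\,\mathrm{tr}(HA^{-1}),\qquad P_\delta=\mathbb E[\tilde y^Tz_\delta]=t^2\delta^TH\delta.$$

Then $\sum_\alpha\omega_\alpha H_\alpha=P_A+bP_\delta$. Also $(\bar g+\tilde y)^Tx\ge\tilde B(z)-\tilde y^Tz\ge-\tilde y^Tz$. So the expected yield is at least

$$\frac WV\Big(\frac{\theta^2Q}{20}-4\Big)(P_A+bP_\delta),$$

and it suffices to show that $P_A+bP_\delta\ge bV/(40Q)$.

Jensen's inequality and Lemma 3.5(a) give $\mathbb E\tilde B(z)\ge\mathbb E\tilde B(\xi)\ge V/(20Q)$. For the first kink of a step we have $b=1$, and convexity gives $P_A+P_\delta\ge\mathbb E\tilde B(z)$.

For a later kink, let $\Sigma^-,V^-,\Omega^-$ belong to the previous call, so that $V^-=r\|y\|_*\le V/(100Q)$. The amplitude $s$ has not increased. So $z_A$ is distributed as a multiple, by at most $\sqrt2$, of the midpoint of two $N(0,\Sigma^-)$ vectors that differ only in the sign of their rank-one component. By Lemma 3.5(b), w.o.p. $z_A\in\Omega^-$, and then $\tilde B(z_A)\le V^-$. Convexity now gives

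$$P_\delta\ge\mathbb E\tilde B(z)-\mathbb E\tilde B(z_A)\ge V/(40Q).\qquad■$$

### 3.5 Putting the Steps Together

Give each call to START or SMOOTH *cost* $1$, and each call to MERGE cost $\Lambda^2$. Put $\eta=W/(8Q)$.

> **Randomized BSFM Algorithm (BSFM-R)**
>
> Initialize $\mu=0$ and the ground edges.
> While $\eta\cdot(\text{total cost})$, $\mathcal E$, and $\theta^2N$ are all less than $20n$, do one step:
>
> 1. Set $s=s_0$ and call START.
> 2. While the last call returned a kink, pass it to MERGE if it is concentrated, and to SMOOTH if it is spread.
> 3. Call UPDATE.
>
> When the loop ends or START halts, return the recorded set.

**Theorem 3.8** *BSFM-R has total cost $O(n^2Q^{15}/\Lambda)$, and it returns a minimizer with probability at least $9/10$.*

**Proof:** The cost bound follows from the loop condition.

**The regular payments are small:** Let $r_1>\dots>r_m$ be the radii of the kinks in a step, and let $b_i=\rho^2/r_i^2$. A regular call pays a vector of norm at most $W(\|\bar g\|_*+\|y'\|_*)/V\le W/r+W/r'$. Either $r'$ is the next radius, or $r'>r/Q$ and the step ends. The radii fall geometrically, so the sum $p_R$ of these payments has $\|p_R\|_*\le2WQ/r_m$. Hence

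$$4\|p_R\|_*^2\le\sum_i16Wb_i/Q^2.$$

A step with kinks has at most one other paying call, which is MERGE or a steep call. Let $p_S$ be its payment. Both norms are $o(1)$, so Lemma 3.1 applies, and $2\|p\|_*^2\le4\|p_R\|_*^2+4\|p_S\|_*^2$.

**In expectation a step lowers $\Phi$ by at least $\eta$ times its cost:** If START pays, this is Lemma 3.2. Otherwise all calls are fair. Charge $16Wb_i/Q^2$ to the call that handles kink $i$, and charge $4\|p_S\|_*^2$ to the call that pays $p_S$. Condition on the past at the start of each call. By Lemma 3.7, a regular call keeps an expected yield of at least $W/(2Q)$. By Lemmas 3.4 and 3.6 and $b_i\le\Lambda$, any other call keeps at least $\Lambda^2W/2$. Each of these is at least $4\eta$ times the cost of the call, which also covers START and the negligible terms.

**The output is optimal with probability at least $9/10$:** Until the run fails or halts, $\Phi+\eta\cdot(\text{total cost})$ is a non-negative supermartingale, and it starts at no more than $2n$. By Ville's inequality it stays below $20n$ with probability at least $9/10$. In that event $X^*$ survives, and by (7) the loop condition never fails. Every step has positive cost, so START must eventually halt with $g_0=0$. The recorded set is then optimal. ■

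### 3.6 Making BSFM-R Fully Combinatorial

It remains to implement one unit of cost with $\tilde O(n)$ operations of the permitted kinds.

**Work and space.** There are always $\tilde O(n)$ edges. A call to Signed Greedy needs one sort, at most $n$ evaluations, and $O(n)$ changes to the oracle's array. Each center, direction, norm, price, and flow update needs $O(1)$ solves with $A$ or $L$. So does a sample from $N(0,A^{-1})$, which is $A^{-1}\sum_i\sqrt{c_i}\,\chi_ia_i$ for independent standard Gaussians $\chi_i$. By checking residuals and repeating, the solver succeeds w.o.p. in $\tilde O(n)$ time.

In line 5 of SMOOTH we use $\kappa$ bisections on $\tau$. Given $\zeta$, the difference between the crossing times of two walls is Gaussian, w.o.p. with variance at least $n^{-O(1)}$. So w.o.p. the final interval contains only one crossing, and this identifies $\alpha$. Thus a unit of cost takes $\tilde O(n)$ evaluations and operations, and we store $\tilde O(n)$ numbers.

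**Precision.** Let $\beta=\lceil\ln^3n\rceil$. We keep the auxiliary numbers, meaning those that do not scale with $f$, to $\Theta(\beta)$ bits. Errors do not build up across steps, since the one-step bound is applied afresh to the stored graph.

Within a step we take the computed vectors as $x$ and $\delta$. The equations defining them then hold up to negligible error, as do the values of prices, probabilities, payments, and flows. This alters the expected change of $\Phi$ negligibly. A test against a threshold can go the wrong way only when it is nearly tied, which changes only constants.

The remaining discontinuity is the chamber of a random point. All our covariances are at least $n^{-O(1)}I$. So w.o.p. each exact sample, and each of the $2^\kappa+1$ possible bisection points, is at distance more than $2^{-\beta/2}$ from every wall. Rounding then leaves its greedy vector unchanged. It also changes $S$ by a negligible relative amount, because $S$ is a sum of non-negative values weighted by the gaps $\gamma_k$. We round $V$ upward by that amount.

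**Arithmetic.** We use repeated doubling, as in [10]. With $O(\beta)$ additions and comparisons we can multiply a function value by an $O(\beta)$-bit integer. In the same way we can approximate a polynomially bounded ratio of two such quantities, or detect that the bound fails. Denominators are powers of two and are kept implicitly.

To compute the norm or direction of a vector of function values, we first approximate the ratios of its entries to the largest one. Every quantity that scales with $f$ is therefore an integer combination of $O(n)$ function values with $O(\beta)$-bit coefficients. All other arithmetic, including that of the solver, is on integers with polylogarithmically many bits. It too reduces to polylogarithmically many additions, subtractions, and comparisons.

By Theorem 3.8 the total is $\tilde O(n^3Q^{15}/\Lambda)=O(n^{3-1/13+\varepsilon})$. This proves Theorem 1.1. ■

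## 4 Extensions of BSFM

### 4.1 Submodular Function Minimization

**Corollary 4.1** *A submodular function $h:2^E\to\mathbb R$ can be minimized, with probability at least $9/10$, within the bounds of Theorem 1.1.*

**Proof:** Let $X^+$ and $X^-$ be the positive and negative supports of $X$. The function $f(X)=h(X^+)+h(E\setminus X^-)$ differs by a constant from the support function of the base polytope, so it is bisubmodular. Its minimum is $2\min h$. Hence $X^+$ minimizes $h$ whenever $X$ minimizes $f$. One evaluation of $f$ takes two of $h$. ■

### 4.2 Separation over $P(f)$

**Corollary 4.2** *Let $f:3^E\to\mathbb R$ be bisubmodular with $f(0)=0$, and let $\bar y\in\mathbb R^E$. Within the bounds of Theorem 1.1 there is a randomized test that always accepts if $\bar y\in P(f)$, and otherwise returns a violated inequality with probability at least $9/10$.*

**Proof:** Minimize $f(X)-\bar y^TX$, updating the linear term whenever the oracle's array changes. Accept unless the returned value is negative. ■

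## 5 Conclusions and Open Questions

We have shown that randomized BSFM on $3^E$, and hence SFM, needs neither cubically many operations nor a dense matrix. The result is asymptotic, and we make no claim that the algorithm is practical.

The exponent $3-1/13$ is set by MERGE, which gains about $\Lambda^{-12}$ per unit of cost, against about $\Lambda/n$ for SMOOTH. A better treatment of concentrated kinks would lower it. A larger goal is to combine a subcubic operation count with the $O(n^2\log n)$ evaluations of [7].

Our algorithm produces no certificate of optimality, because its graph bounds the cut of $X^*$ only in expectation. Is there a deterministic or Las Vegas algorithm with exponent below three? Finally, it would be good to extend the bound to signed ring families. There a single scan of the defining graph can already cost $n^2$, which is more than one of our steps can afford.
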